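# The Worst-Case Complexity of a Stochastic Proximal Method Without Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case iteration complexity of SR2, the method of Lakhmiri, Orban and Lodi for finite sums with a lower semi-continuous, prox-bounded regularizer. Its known $\mathcal O(\epsilon^{-2})$ bound concerns the length of the accepted steps, and implies stationarity only under variance reduction. We show that variance reduction is not needed for convergence: with probability one, every accumulation point is stationary. The complexity, however, is then $\Theta(M^K\epsilon^{-2})$. Here $M=\mathcal O(\epsilon^{-2})$ is the number of batches per epoch, and $K$ is the number of rejections that take the regularization parameter from its floor to a safe value. Under bounded variance it is $\Theta(\epsilon^{-2K-2})$. The logarithmic price of an unknown Lipschitz constant, which is additive in the deterministic method, thus moves into the exponent. The lower bound holds in dimension four with any fixed batch size. The rate $\epsilon^{-2}$ is recovered if and only if the regularization parameter can shrink by at most a bounded factor per epoch.

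## 1 Introduction

We consider
$$
\min_{x\in\mathbb R^n} F(x):=f(x)+\mathcal R(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
$$
where $f$ is smooth and $\mathcal R$ is possibly nonconvex, nonsmooth and extended-valued. Sparsity and quantization constraints are typical choices of $\mathcal R$.

Lakhmiri et al. (2022) solve (1) with SR2. The method computes a proximal step $s_t$ from a sampled gradient $g_t$ with step size $1/\sigma_t$. A ratio test then decides whether to accept the step and how to update $\sigma_t$. Their analysis has an unusual feature: $g_t$ must be unbiased, but needs to be accurate only *along the step*. They bound by $\mathcal O(\epsilon^{-2})$ the number of iterations until $\mathbb E[\|s_t\|^2\mid\text{success}]\le\epsilon^2$. At that iteration, their Theorem 4 gives
$$
\mathbb E\big[\operatorname{dist}(0,\hat\partial F(x_t+s_t))^2\mid\text{success}\big]\le C\epsilon^2+3\,\mathbb E\big[\|g_t-\nabla f(x_t)\|^2\mid\text{success}\big]. \tag{2}
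$$
They then assume a variance reduction strategy that makes the last term small.

We ask whether that last term can be removed, and at what cost. Let $M$ be the number of batches per epoch. Let $K$ be the number of consecutive rejections that take $\sigma_t$ from its floor $\sigma_{\min}$ to a value at which no step is rejected. Our contributions are

1. convergence without variance reduction or any variance bound: a stationarity measure based on the *exact* gradient is square summable, and falls below $\epsilon$ within $\mathcal O(M^K\epsilon^{-2})$ expected iterations (Theorem 1);
2. a refined bound that tracks the variance and the speed at which $\sigma_t$ decreases, and a parameter choice that gives $\mathcal O(\epsilon^{-2}+M)$ without knowledge of the Lipschitz constant (Theorem 2);
3. a matching lower bound, with the same exponent $K$, for every fixed batch size (Theorem 3 and Corollary 1);
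4. similar lower bounds for least squares in two variables, including for the sampled ratio test used in the experiments of Lakhmiri et al. (Theorem 4 and Proposition 1).

### 1.1 Background and related work

SR2 is a stochastic version of the method R2 of Aravkin et al. (2022), which needs $\mathcal O(\epsilon^{-2})$ iterations. That order is optimal for first-order methods, even when $\mathcal R=0$ (Carmon et al., 2020).

For convex $\mathcal R$, the proximal stochastic gradient method approaches near-stationary points with small steps and single samples (Davis and Drusvyatskiy, 2019). For general lower semi-continuous $\mathcal R$, the guarantees of Xu et al. (2019) and Yun et al. (2021) use large batches or recursive estimators. Atenas et al. (2026) prove stationarity of accumulation points for sample sizes that tend to infinity arbitrarily slowly. Gao et al. (2024) exhibit a noise floor at the iterates of the plain method, and remove it with momentum, which acts as variance reduction. In our setting the gradient error need not vanish.

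Bollapragada et al. (2018) choose batch sizes by an inner product test, paired with a test on the orthogonal part of the error. Xie et al. (2021) and Bollapragada and Gupta (2025) develop adaptive sampling for convex $\mathcal R$. Step-search and trust-region methods with random models require gradients that are accurate in norm with sufficiently high probability (Cartis and Scheinberg, 2018; Chen et al., 2018; Baraldi et al., 2025).

From this last line of work we borrow the view of $\log\sigma_t$ as a random walk. Jin et al. (2023) use it to bound the probability that the step size becomes too small. The obstruction found here is the opposite one: the step size is too rarely small enough. We are not aware of an earlier lower bound for SR2, or of an earlier bound on its time to reach stationarity without variance reduction.

### 1.2 Motivation and proposed approach

The optimal decrease of the proximal model is a convex function of $g_t$, even when $\mathcal R$ is not convex. On average, an unbiased gradient therefore predicts at least as much decrease as the exact one. The ratio test turns predicted decrease into actual decrease, so progress can be lost only through rejections.

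This loss can be severe. Suppose that one batch in $M$ carries the useful information and that its step is rejected, while the other batches give tiny, very successful steps. Those steps keep returning $\sigma_t$ to its floor. To reach a safe value of $\sigma_t$, the method must draw the informative batch $K$ times in quick succession.

Placing the signal in a rare sample is a device from Arjevani et al. (2023). Prescribing values and gradients along the iterates follows Cartis et al. (2010). The additional difficulty here is that *every* batch must remain accurate along its own step, at every value of $\sigma_t$ that occurs.

**Organization.** Section 2 recalls SR2 and its assumptions. Section 3 defines the stationarity measure. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

**Notation.** The norm is Euclidean, $\hat\partial$ is the Fréchet subdifferential, and $r_+=\max(r,0)$. For a batch $\xi\subseteq\{1,\dots,N\}$, we write $f(x,\xi)=|\xi|^{-1}\sum_{i\in\xi}f_i(x)$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the history before the batch $\xi_t$ is drawn.

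## 2 Overview of SR2

**Algorithm 1 (SR2).** Choose $0<\eta_1\le\eta_2<1$, $\;0<\gamma_3\le1<\gamma_1\le\gamma_2$, $\;\sigma_0\ge\sigma_{\min}>0$ and $x_0\in\operatorname{dom}\mathcal R$. For $t=0,1,\dots$:

1. Draw $\xi_t$ and set $g_t=\nabla f(x_t,\xi_t)$.
2. Compute $s_t\in\operatorname{argmin}_s\; g_t^Ts+\mathcal R(x_t+s)+\frac12\sigma_t\|s\|^2$.
3. Set $\Delta\psi_t=-g_t^Ts_t+\mathcal R(x_t)-\mathcal R(x_t+s_t)$ and $\rho_t=(F(x_t)-F(x_t+s_t))/\Delta\psi_t$.
4. Update as follows.

| Outcome | Condition | $x_{t+1}$ | Range of $\sigma_{t+1}$ |
|---|---|---|---|
| very successful | $\rho_t\ge\eta_2$ | $x_t+s_t$ | $[\max(\sigma_{\min},\gamma_3\sigma_t),\ \sigma_t]$ |
| successful | $\eta_1\le\rho_t<\eta_2$ | $x_t+s_t$ | $[\sigma_t,\ \gamma_1\sigma_t]$ |
| rejected | $\rho_t<\eta_1$ | $x_t$ | $[\gamma_1\sigma_t,\ \gamma_2\sigma_t]$ |

An iteration whose subproblem has no solution counts as rejected. If $s_t=0$, the ratio is undefined, and we leave $x_t$ and $\sigma_t$ unchanged. Neither case occurs in our examples. Ties and choices within intervals are resolved by any deterministic function of the history and the current batch. The *standard rule* takes the left endpoint of each interval.

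**Assumption 1.** Each $f_i$ is differentiable and $\nabla f$ is $L$-Lipschitz. The function $\mathcal R$ is proper, lower semi-continuous and prox-bounded, and $F(x_0)-\inf F\le\Delta_0<\infty$.

Fix $\lambda>0$ below the threshold of prox-boundedness of $\mathcal R$. The subproblem then has a solution whenever $\sigma_t\ge1/\lambda$ (Rockafellar and Wets, 1998, Theorem 1.25). If $\mathcal R$ is convex or bounded below, we take $1/\lambda=0$.

**Assumption 2.** The batch size is determined by the history, and $\xi_t$ is uniform among the subsets of that size. All batch sizes are multiples of a divisor $b$ of $N$. We set $M:=N/b$.

One can always take $b=1$. Uniform sampling provides the unbiasedness assumed by Lakhmiri et al. Their accuracy condition is the following.

**Assumption 3.** There is $\kappa_m>0$ such that, for every $t$ and every batch that can be drawn,
$$
\mathcal E_t:=f(x_t+s_t)-f(x_t)-g_t^Ts_t\quad\text{satisfies}\quad|\mathcal E_t|\le\kappa_m\|s_t\|^2 .
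$$

The full batch satisfies this with $\kappa_m=L/2$, so $\kappa_m$ plays the role of the unknown Lipschitz constant. Define
$$
\sigma_{\rm acc}:=\max\Big(\frac{2\kappa_m}{1-\eta_1},\frac1\lambda\Big),\qquad
\sigma_{\max}:=\max\Big(\sigma_0,\frac{2\gamma_2\kappa_m}{1-\eta_2},\frac{\gamma_2}\lambda\Big).
$$
The next lemma is essentially Theorem 1 of Lakhmiri et al. (2022).

**Lemma 1.** *Under Assumptions 1 and 3, no iteration with $\sigma_t\ge\sigma_{\rm acc}$ is rejected, and $\sigma_{\min}\le\sigma_t\le\sigma_{\max}$ for all $t$.*

*Proof.* Comparing $s_t$ with $0$ in the subproblem gives $\Delta\psi_t\ge\frac12\sigma_t\|s_t\|^2$. For $s_t\ne0$,
$$
1-\rho_t=\mathcal E_t/\Delta\psi_t, \tag{3}
$$
so $1-\rho_t\le2\kappa_m/\sigma_t$. This proves the first claim. It also shows that $\sigma_t$ cannot increase when $\sigma_t\ge\max(2\kappa_m/(1-\eta_2),1/\lambda)$, which proves the second. ∎

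We measure $\sigma_t$ on a logarithmic scale:
$$
\ell_t:=\log_{\gamma_1}\frac{\sigma_t}{\sigma_{\min}},\quad
\ell_{\max}:=\log_{\gamma_1}\frac{\sigma_{\max}}{\sigma_{\min}},\quad
\Lambda:=\log_{\gamma_1}\frac{\sigma_{\rm acc}}{\sigma_{\min}},\quad
K:=\lceil\Lambda\rceil,\quad
\theta:=\log_{\gamma_1}\frac1{\gamma_3}.
$$
A rejection raises $\ell_t$ by at least $1$, and no iteration lowers it by more than $\theta$. We assume $\sigma_{\min}<\sigma_{\rm acc}$, so that $K\ge1$. Otherwise no step is rejected and Theorem 1 holds with $K=0$, but arranging this requires a bound on $\kappa_m$.

## 3 Model decrease and stationarity

For $x\in\operatorname{dom}\mathcal R$, the optimal model decrease is
$$
\Delta m(x,g,\sigma):=\sup_s\Big\{-g^Ts+\mathcal R(x)-\mathcal R(x+s)-\tfrac12\sigma\|s\|^2\Big\}\ge0. \tag{4}
$$
It is nonincreasing in $\sigma$. As a supremum of affine functions of $g$, it is convex in $g$. At every iteration that is not rejected,
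$$
F(x_t)-F(x_{t+1})\ge\eta_1\Delta\psi_t\ge\eta_1\Delta m(x_t,g_t,\sigma_t). \tag{5}
$$
In particular, $F(x_t)$ never increases.

Set $\bar\sigma:=2\sigma_{\max}$ and
$$
D(x):=\Delta m(x,\nabla f(x),\bar\sigma),\qquad
\chi(x):=\sqrt{2\bar\sigma D(x)},\qquad
t(\epsilon):=\inf\{t:\chi(x_t)\le\epsilon\}.
$$
Measures of this type are used by Karimi et al. (2016) and Aravkin et al. (2022). When $\mathcal R=0$, we have $\chi=\|\nabla f\|$. The following standard properties show that $\chi$ certifies stationarity with no variance term.

**Lemma 2.** *Let Assumption 1 hold.*

*(i) For each $x\in\operatorname{dom}\mathcal R$, there is $u$ with $\|u\|\le\chi(x)/\bar\sigma$ and $\operatorname{dist}(0,\hat\partial F(x+u))\le(2+L/\bar\sigma)\chi(x)$.*

*(ii) If $x^j\to x^*$ and $\chi(x^j)\to0$, then $0\in\hat\partial F(x^*)$.*

*Proof.* (i) Let $u$ attain $\Delta m(x,\nabla f(x),2\bar\sigma)\ge0$. Using $u$ in the definition of $D(x)$ gives $D(x)\ge\frac12\bar\sigma\|u\|^2$, that is, $\|u\|\le\chi(x)/\bar\sigma$. Optimality of $u$ gives
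$$
\nabla f(x+u)-\nabla f(x)-2\bar\sigma u\in\hat\partial F(x+u),
$$
and this vector has norm at most $(L+2\bar\sigma)\|u\|$.

(ii) For every $z$,
$$
\mathcal R(x^j)\le\mathcal R(z)+\nabla f(x^j)^T(z-x^j)+\tfrac12\bar\sigma\|z-x^j\|^2+D(x^j).
$$
By lower semi-continuity, $\mathcal R(x^*)\le\mathcal R(z)+\nabla f(x^*)^T(z-x^*)+\frac12\bar\sigma\|z-x^*\|^2$ for every $z$. Hence $\mathcal R(x^*)$ is finite and $-\nabla f(x^*)\in\hat\partial\mathcal R(x^*)$. ∎

## 4 Convergence analysis

Let $p_t:=\mathbb P_t(\text{iteration }t\text{ is rejected})$. Let $\nu\in[0,\infty]$ satisfy $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\nu^2$ for all $t$. The value $\nu=\infty$ is allowed, so this is not an additional assumption. Set
$$
H:=\min\big(M,\ 1+\nu^2/\epsilon^2\big).
$$
We first show that an iteration makes progress on average unless it has a substantial chance of being rejected.

**Lemma 3.** *Let Assumptions 1–3 hold. Then*
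$$
\mathbb E_t[F(x_t)-F(x_{t+1})]\ge\eta_1(1-Mp_t)_+\,D(x_t). \tag{6}
$$
*If $\chi(x_t)>\epsilon$ and $p_t\le1/(12H)$, then*
$$
\mathbb E_t[F(x_t)-F(x_{t+1})]\ge d:=\frac{\eta_1\epsilon^2}{4\bar\sigma}. \tag{7}
$$

*Proof.* We use a cyclic averaging argument in the style of Katona (1972). Condition on the history, and write the batch size as $rb$. Split a uniformly random permutation of $\{1,\dots,N\}$ into $M$ blocks of size $b$, placed on a circle. For $j=1,\dots,M$, let $\xi^j$ be the union of the $r$ consecutive blocks that start at block $j$.

Each $\xi^j$ has the law of $\xi_t$. Each index belongs to exactly $r$ of these batches, so their gradients $g^j$ average to $\nabla f(x_t)$.

With probability at least $1-Mp_t$, none of the $\xi^j$ would be rejected. On that event, by (5) and convexity, the average of the $M$ decreases they would produce is at least
$$
\frac{\eta_1}M\sum_{j=1}^M\Delta m(x_t,g^j,\bar\sigma)\ge\eta_1D(x_t).
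$$
Off that event, the average is nonnegative. Taking expectations proves (6).

For (7), note that $D(x_t)>\epsilon^2/(2\bar\sigma)$. If $H=M$, then (7) follows from (6). Otherwise $p_t\le1/12$ and $\nu^2p_t\le\epsilon^2/12\le\bar\sigma D(x_t)/6$. Let $u$ attain $D(x_t)$. Since $\sigma_t\le\bar\sigma/2$,
$$
\Delta m(x_t,g_t,\sigma_t)\ge D(x_t)+\tfrac14\bar\sigma\|u\|^2-(g_t-\nabla f(x_t))^Tu .
$$
Let $\mathcal A$ be the event that the iteration is not rejected. Unbiasedness and the Cauchy–Schwarz inequality give
$$
\big\|\mathbb E_t[\mathbf 1_{\mathcal A}(g_t-\nabla f(x_t))]\big\|
=\big\|\mathbb E_t[\mathbf 1_{\mathcal A^c}(g_t-\nabla f(x_t))]\big\|\le\nu\sqrt{p_t}.
$$
Therefore
$$
\begin{aligned}
\mathbb E_t[\mathbf 1_{\mathcal A}\Delta m(x_t,g_t,\sigma_t)]
&\ge(1-p_t)\big(D(x_t)+\tfrac14\bar\sigma\|u\|^2\big)-\nu\sqrt{p_t}\,\|u\|\\
&\ge(1-p_t)D(x_t)-\frac{\nu^2p_t}{(1-p_t)\bar\sigma}\\
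&\ge\Big(\frac{11}{12}-\frac2{11}\Big)D(x_t)\ge\tfrac12D(x_t).
\end{aligned}
$$
Together with (5), this proves (7). ∎

A rejection leaves $x_t$ unchanged and brings $\sigma_t$ closer to $\sigma_{\rm acc}$. Iterating (6) therefore yields convergence.

**Theorem 1.** *Under Assumptions 1–3,*
$$
\sum_{t=0}^\infty\mathbb E[\chi(x_t)^2]\le\frac{2(K+1)\bar\sigma\Delta_0}{\eta_1}\,M^K. \tag{8}
$$
*Consequently $\mathbb E[t(\epsilon)]=\mathcal O(M^K\epsilon^{-2})$. With probability one, $\chi(x_t)\to0$ and every accumulation point $x^*$ of the iterates satisfies $0\in\hat\partial F(x^*)$.*

*Proof.* We show by induction on $j\ge0$ that, for every $t$,
$$
\gamma_1^j\sigma_t\ge\sigma_{\rm acc}\quad\Longrightarrow\quad
\mathbb E_t[F(x_t)-F(x_{t+j+1})]\ge\eta_1M^{-j}D(x_t). \tag{9}
$$
For $j=0$, Lemma 1 gives $p_t=0$, and (6) applies.

Let $j\ge1$. If iteration $t$ is rejected, then $x_{t+1}=x_t$ and $\gamma_1^{j-1}\sigma_{t+1}\ge\sigma_{\rm acc}$, so the induction hypothesis applies at $t+1$. In all other cases, $F(x_{t+1})-F(x_{t+j+1})\ge0$. With (6), the expectation in (9) is thus at least
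$$
\eta_1D(x_t)\big[(1-Mp_t)_++Mp_t\,M^{-j}\big]\ge\eta_1M^{-j}D(x_t).
$$

The premise of (9) always holds for $j=K$. Moreover, $\sum_t[F(x_t)-F(x_{t+K+1})]\le(K+1)\Delta_0$. Summing (9) over $t$ gives (8).

Finally, $\epsilon^2t(\epsilon)\le\sum_t\chi(x_t)^2$, and this series is finite with probability one. Lemma 2(ii) gives the last claim. ∎

The next result shows how the factor $M^K$ depends on the variance and on $\gamma_3$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $\Lambda$ is not an integer, then with $B:=12HK/(K-\Lambda)$,*
$$
\mathbb E[t(\epsilon)]\le\frac{4\bar\sigma\Delta_0}{\eta_1\epsilon^2}(1+\theta B)^K+\ell_{\max}B(1+\theta B)^{K-1}.
$$

*(ii) If $\theta\le1/(24H)$, and in particular if $\gamma_3\ge\gamma_1^{-1/(24M)}$, then*
$$
\mathbb E[t(\epsilon)]\le\frac{8\bar\sigma\Delta_0}{\eta_1\epsilon^2}+24H\ell_{\max}.
$$

*Proof.* Suppose that $W:[0,\infty)\to[0,\infty)$ is nondecreasing and $c$-Lipschitz, and that
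$$
p_t>\frac1{12H}\quad\Longrightarrow\quad\mathbb E_t[W(\ell_{t+1})-W(\ell_t)]\ge1. \tag{10}
$$
Consider
$$
\Phi_t:=\frac{1+\theta c}{d}\big(F(x_t)-\inf F\big)+W(\ell_{\max})-W(\ell_t)\ge0.
$$
For $t<t(\epsilon)$, we have $\mathbb E_t[\Phi_{t+1}]\le\Phi_t-1$. If $p_t>1/(12H)$, this follows from (10) and the monotonicity of $F(x_t)$. Otherwise it follows from (7), because $W(\ell_t)$ drops by at most $\theta c$. Summing up to $\min(t(\epsilon),T)$ and letting $T\to\infty$ gives
$$
\mathbb E[t(\epsilon)]\le\Phi_0\le(1+\theta c)\Delta_0/d+c\,\ell_{\max}. \tag{11}
$$

For (ii), take $W(\ell)=c\ell$ with $c=24H$. Then $\theta c\le1$, and the expectation in (10) is at least $p_tc-\theta c\ge1$.

For (i), let $\omega:=\Lambda/K\in(0,1)$, so that $B=12H/(1-\omega)$. Define the nondecreasing sequence
$$
c_0=0,\qquad c_{j+1}=B(1+\theta c_j).
$$
Let $W$ be continuous with $W(0)=0$, with slope $c_j$ on $[j\omega,(j+1)\omega]$ for $j<K$, and with slope $c:=c_K$ on $[\Lambda,\infty)$.

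If $p_t>0$, Lemma 1 shows that $\ell_t\in[j\omega,(j+1)\omega)$ for some $j<K$. After a rejection, $\ell_{t+1}\ge(j+1)\omega+(1-\omega)$, so $W$ rises by at least $(1-\omega)c_{j+1}$. After any other outcome, $W$ drops by at most $\theta c_j$. Hence (10) holds, since
$$
\frac{(1-\omega)c_{j+1}}{12H}-\theta c_j=1.
$$
Finally, $c_K=B\sum_{j<K}(\theta B)^j\le B(1+\theta B)^{K-1}$ and $1+\theta c_K=\sum_{j\le K}(\theta B)^j\le(1+\theta B)^K$. Substituting in (11) completes the proof. ∎

**Remark 1.** If $\mathcal R$ is convex, strong convexity of the subproblem gives $\Delta\psi_t\ge\sigma_t\|s_t\|^2$. Lemma 1 and both theorems then hold with $\sigma_{\rm acc}=\kappa_m/(1-\eta_1)$.

## 5 Worst-case examples

Throughout this section, SR2 uses the standard rule and $\sigma_0=\sigma_{\min}$. A batch of size $b$ is *rare* if it contains the index $N$, which happens with probability $1/M$. Otherwise it is *common*. Set
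$$
\mu:=\min\big((1-\eta_2)\sigma_{\min},\ \kappa_m\big),\qquad
\bar\theta:=\frac\theta{1+\theta},\qquad
\pi_k:=\Big(\frac7{1+\bar\theta M}\Big)^k .
$$

**Lemma 4.** *Let $X_0,X_1,\dots$ be independent Bernoulli variables of mean $1/M$. Suppose that $\ell_0=0$, that $0\le\ell_{t+1}\le\ell_t+1$ for all $t$, and that $\ell_{t+1}=(\ell_t-\theta)_+$ whenever $X_t=0$. Then $\mathbb P(\ell_t>k-1)\le\pi_k$ for all integers $t,k\ge0$.*

*Proof.* We may assume $k\ge1$ and $\bar\theta M\ge6$, since otherwise $\pi_k\ge1$. Suppose that $\ell_t>k-1$. Let $t-r$ be the last earlier time at which $\ell$ vanishes, and let $j$ be the number of ones among $X_{t-r},\dots,X_{t-1}$. Then
$$
0\le k-1<\ell_t\le j-\theta(r-j),
$$
so $j\ge k$ and $r<j/\bar\theta$.

Thus, for some $j\ge k$, there are at least $j$ ones among the last $\min(t,\lfloor j/\bar\theta\rfloor)$ variables. Since $e/(\bar\theta M)\le1/2$, the probability of this event is at most
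$$
\sum_{j\ge k}\binom{\lfloor j/\bar\theta\rfloor}{j}M^{-j}
\le\sum_{j\ge k}\Big(\frac e{\bar\theta M}\Big)^j
\le\Big(\frac{2e}{\bar\theta M}\Big)^k\le\pi_k. \qquad ∎
$$

We also use the following consequence of the tail-sum formula, valid for a random iteration index $Z$:
$$
\mathbb P(Z\le T)\le T/T^*\ \text{ for all integers }T\ge0\quad\Longrightarrow\quad\mathbb E[Z]\ge T^*/2. \tag{12}
$$

### 5.1 Results with a fixed batch size

Here $\mathcal R$ is bounded below, so $\sigma_{\rm acc}=2\kappa_m/(1-\eta_1)$.

**Theorem 3.** *There is a constant $C$, depending only on $\eta_1,\eta_2,\gamma_1,\gamma_2,\sigma_{\min}$ and $\kappa_m$, with the following property. Let $\epsilon,\Delta_0>0$, and let $b\ge1$ and $M$ be integers with $3\le M\le\Delta_0/(C\epsilon^2)$. There is an instance of (1) with $n=4$, $N=bM$ and $\mathcal R$ the indicator of a closed set, on which SR2 with constant batch size $b$ behaves as follows.*

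*(i) Assumptions 1–3 hold, with $L$ at most an absolute multiple of $\sigma_{\max}$, and with $\nu^2\le CM\epsilon^2$.*

*(ii) The expected number of iterations satisfies*
$$
\mathbb E[t(\epsilon)]\ge\frac{\Delta_0}{4C\epsilon^2}\Big(\frac{1+\bar\theta M}7\Big)^K .
$$
*The same bound holds for the first $t$ with $\operatorname{dist}(0,\hat\partial F(x_t))\le\epsilon$.*

We write $x=(y,z,w,v)$. The coordinate $y$ carries a slope that only rare batches see. The coordinate $z$ counts stages, and a move in $z$ cancels the model error caused by the move in $y$. The binary coordinate $w$ forces rare steps to be rejected until $\sigma_t$ is close to $\sigma_{\rm acc}$. The coordinate $v$ makes common steps very successful.

*Proof.* **Step 1: the instance.** Since $K-1<\Lambda$, we can fix $\hat\sigma$ with $\gamma_1^{K-1}\sigma_{\min}<\hat\sigma<\sigma_{\rm acc}$. Set
$$
\delta:=\frac\epsilon{\sigma_{\max}},\qquad
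a:=\sqrt M\,\delta,\qquad
\tau:=\frac{\sigma_{\min}a}4,\qquad
A:=a\sqrt{\frac{22\,\sigma_{\max}}{\sigma_{\rm acc}-\hat\sigma}} .
$$
Note that $M\epsilon\delta=\sigma_{\max}a^2$. Let $J\ge1$ be an integer, chosen below. For $j=0,\dots,J$, define a segment of the $(y,z)$-plane and one of its endpoints:
$$
I_j:=\{(y,ja):-2\delta\le(-1)^jy\le\delta\},\qquad P_j:=(-2(-1)^j\delta,\ ja).
$$
Let $\mathcal R$ be the indicator of $\big(\bigcup_jI_j\big)\times\{0,A\}\times\mathbb R$.

Fix $\phi\in C^\infty(\mathbb R^2)$, supported in the open disk of radius $1/2$ about the origin, with $\phi(0)=0$ and $\nabla\phi(0)=(1,0)$. For $P=(y,z)$, let
$$
h(P):=-2\epsilon a\sum_{j=0}^{J-1}(-1)^j\phi\Big(\frac{P-P_j}a\Big).
$$
The points $P_j$ are at least $a$ apart, so the summands have disjoint supports. We have $h(P_j)=0$ for all $j$, $\nabla h(P_j)=(-2(-1)^j\epsilon,0)$ for $j<J$, and $\nabla h(P_J)=0$.

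Let $S(r):=r-\sin(2\pi r)/(2\pi)$, so that $S(j)=j$ and $S'(j)=0$ at integers. Define
$$
\begin{aligned}
f(x)&:=h(y,z)-\tau z-8\sigma_{\max}a^2S(z/a)+(\kappa_m-\tfrac12\hat\sigma)w^2+\tfrac12\mu v^2,\\
q(x)&:=(M-1)h(y,z)-\tfrac12\hat\sigma Aw,
\end{aligned}
$$
and
$$
f_N:=f+\frac{N-1}{M-1}\,q,\qquad f_i:=f-\frac q{M-1}\quad(i<N).
$$
The $f_i$ average to $f$. The sampled objective is $f+q$ for a rare batch and $f-q/(M-1)$ for a common one. We start at $x_0=(P_0,0,v_0)$, with any $v_0\in(0,a]$.

**Step 2: the constants.** The Hessian of $h$ has norm at most $(2\epsilon/a)\|\nabla^2\phi\|_\infty$, and $\epsilon/a\le\sigma_{\max}$. Also $|S''|\le2\pi$, and $\mu,\kappa_m,\hat\sigma\le\sigma_{\max}$. This gives the bound on $L$.

At every point, the sampled gradient has variance
$$
\frac{\|\nabla q\|^2}{M-1}\le4M\epsilon^2\|\nabla\phi\|_\infty^2+\hat\sigma^2A^2 .
$$
Bounding each term of $f$ on $\operatorname{dom}\mathcal R$ gives
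$$
F(x_0)-\inf F\le2\epsilon a\|\phi\|_\infty+\sigma_{\max}(9Ja^2+A^2+a^2).
$$
Each of $\epsilon a$, $a^2$ and $A^2$ is at most a constant times $M\epsilon^2$. For a suitable $C$, the variance is therefore at most $CM\epsilon^2$ and the initial gap is at most $CJM\epsilon^2$. We choose
$$
J:=\Big\lfloor\frac{\Delta_0}{CM\epsilon^2}\Big\rfloor\ge\frac{\Delta_0}{2CM\epsilon^2}.
$$

**Step 3: one iteration.** Suppose that
$$
x_t=(P_j,0,v),\qquad0<v\le a,\qquad\sigma:=\sigma_t\in[\sigma_{\min},\sigma_{\max}]. \tag{13}
$$
The sampled gradient is
$$
g_t=\begin{cases}
\big(0,\ -\tau,\ \frac{\hat\sigma A}{2(M-1)},\ \mu v\big)&\text{for a common batch},\\[3pt]
\big(-2(-1)^jM\epsilon\,\mathbf 1_{j<J},\ -\tau,\ -\frac12\hat\sigma A,\ \mu v\big)&\text{for a rare batch}.
\end{cases}
$$
The subproblem, $\Delta\psi_t$ and $\mathcal E_t$ all split over the blocks $v$, $w$ and $(y,z)$.

*Block $v$.* The step is $s_v=-\mu v/\sigma$. It is nonzero and keeps $v$ in $(0,a]$. It contributes $\sigma s_v^2\le\sigma_{\max}a^2$ to $\Delta\psi_t$ and $\frac12\mu s_v^2$ to $\mathcal E_t$.

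*Block $w$.* A common batch gives $s_w=0$. For a rare batch, the choice $s_w=A$ decreases the model by $\frac12(\hat\sigma-\sigma)A^2$. Thus $s_w=A$ if $\sigma<\hat\sigma$ and $s_w=0$ if $\sigma>\hat\sigma$, with either choice possible at equality. In all cases, the block contributes $\frac12\hat\sigma s_w^2$ to $\Delta\psi_t$ and $\kappa_ms_w^2$ to $\mathcal E_t$.

*Block $(y,z)$.* A move to $I_{j+k}$ decreases the $z$-part of the model by $\tau ak-\frac12\sigma a^2k^2$. This parabola in $k$ has its vertex in $(0,\frac14]$. Its unique integer maximizer is $k=0$, and its unique odd maximizer is $k=1$. If the batch is common or $j=J$, the $y$-component of $g_t$ vanishes, so the block does not move.

Now let the batch be rare and $j<J$. Put $r=(-1)^js_y$. Feasibility means $r\in[0,3\delta]$ for even $k$, and $r\in[\delta,4\delta]$ for odd $k$. The $y$-part of the model decreases by $2M\epsilon r-\frac12\sigma r^2$. This is increasing on $[0,4\delta]$, because $4\sigma\delta\le4\epsilon<2M\epsilon$.

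The only candidates are therefore $(k,r)=(0,3\delta)$ and $(k,r)=(1,4\delta)$. The second is better by
$$
2M\epsilon\delta-\tfrac72\sigma\delta^2+\tau a-\tfrac12\sigma a^2
\ge\sigma_{\max}a^2\Big(\frac32-\frac7{2M}\Big)>0 .
$$
So the block moves to $P_{j+1}$. Its contribution to $\Delta\psi_t$ is
$$
8M\epsilon\delta+\tau a=8\sigma_{\max}a^2+\tau a\le9\sigma_{\max}a^2 .
$$
The $(y,z)$-part of $f$ also decreases by exactly $8\sigma_{\max}a^2+\tau a$. The block thus contributes nothing to $\mathcal E_t$.

**Step 4: the ratio test.** For every batch,
$$
0\le\mathcal E_t=\kappa_ms_w^2+\tfrac12\mu s_v^2\le\kappa_m\|s_t\|^2 ,
$$
as Assumption 3 requires.

If $s_w=0$, then (3) gives $1-\rho_t\le\mu/(2\sigma)\le1-\eta_2$, and the step is very successful.

If $s_w=A$, the definition of $A$ gives
$$
\Delta\psi_t\le\tfrac12\hat\sigma A^2+10\sigma_{\max}a^2<\tfrac12\sigma_{\rm acc}A^2 .
$$
Hence $1-\rho_t>2\kappa_m/\sigma_{\rm acc}=1-\eta_1$. The step is rejected, and $\sigma_{t+1}\le\gamma_1\hat\sigma\le\sigma_{\max}$.

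In both cases (13) holds at $t+1$, with stage index $j$ or $j+1$. By induction it holds at every iteration, and (i) follows.

**Step 5: counting iterations.** Let $j<J$. The unit direction $((-1)^j,0,0,0)$ is feasible from $x_t$ over a length $3\delta$, and $f$ has slope $-2\epsilon$ along it. Hence $\operatorname{dist}(0,\hat\partial F(x_t))\ge2\epsilon$. A step of length $\delta=2\epsilon/\bar\sigma$ in that direction gives $D(x_t)\ge2\epsilon^2/\bar\sigma$, so $\chi(x_t)\ge2\epsilon$ as well. Either stopping condition therefore requires the stage index to advance $J$ times.

Let $X_t$ indicate that $\xi_t$ is rare. By Step 4, Lemma 4 applies. The stage index advances only if $X_t=1$ and $\sigma_t\ge\hat\sigma$, and the latter implies $\ell_t>K-1$. Since $X_t$ is independent of $\ell_t$, the expected number of advances in $T$ iterations is at most $T\pi_K/M$. By Markov's inequality,
$$
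\mathbb P(\text{$J$ advances in $T$ iterations})\le\frac{T\pi_K}{JM}.
$$
Now (12) and the choice of $J$ give (ii). ∎

**Remark 2.** At $t=0$, only common steps succeed, and their length is less than $v_0$. As $v_0$ can be arbitrarily small, the stopping criterion of Lakhmiri et al. can hold at once with any tolerance, while $\operatorname{dist}(0,\hat\partial F(x_0+s_0))\ge2\epsilon$ on success. The last term of (2) therefore cannot be deleted at their stopping time.

**Remark 3.** A larger $\sigma_0$ does not help when $\gamma_3<1$ is fixed. Use the same construction with the corresponding $\sigma_{\max}$. With probability $(1-1/M)^{\lceil\ell_0/\theta\rceil}$, the first $\lceil\ell_0/\theta\rceil$ batches are common. They bring $\sigma_t$ down to $\sigma_{\min}$ without leaving $P_0$, and the proof applies from there.

The upper and lower bounds now match.

**Corollary 1.** *Fix $\eta_1,\eta_2,\gamma_1,\gamma_2,\sigma_{\min},\kappa_m,\Delta_0$, and a value of $L$ at least as large as the bound in Theorem 3(i). Consider the supremum of $\mathbb E[t(\epsilon)]$ over the instances and batch size rules that satisfy Assumptions 1–3 with $\mathcal R$ bounded below.*

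*(i) For fixed $\gamma_3<1$ and $3\le M\le\Delta_0/(C\epsilon^2)$, it is $\Theta(M^K\epsilon^{-2})$.*

*Suppose in addition that $\Lambda$ is not an integer.*

*(ii) In the same range of $M$, it is $\Theta\big((1+\theta M)^K\epsilon^{-2}\big)$, uniformly in $\theta\in[0,1]$. It is thus $\mathcal O(\epsilon^{-2})$ if and only if $\log(1/\gamma_3)=\mathcal O(1/M)$.*

*(iii) For fixed $\gamma_3<1$, a fixed variance bound $\nu^2\in(0,\infty)$ and unrestricted $M$, it is $\Theta(\epsilon^{-2K-2})$ as $\epsilon\to0$.*

*Proof.* Part (i) combines Theorems 1 and 3.

Part (ii) combines Theorems 2(i) and 3. We use $H\le M$ and $\theta/2\le\bar\theta\le\theta$. The second term of Theorem 2(i) is absorbed by the first because $M=\mathcal O(\epsilon^{-2})$.

For (iii), use $H\le1+\nu^2/\epsilon^2$ in Theorem 2(i), and $M=\lfloor\min(\Delta_0,\nu^2)/(C\epsilon^2)\rfloor$ in Theorem 3. ∎

Lakhmiri et al. report $\gamma_1=5.56$ and $\gamma_3=0.8$. With these values, a floor $\sigma_{\min}$ that is $100$ times smaller than $\sigma_{\rm acc}$ gives $K=3$. The complexity under bounded variance is then $\Theta(\epsilon^{-8})$.

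Vaswani et al. (2019) let the step size of their stochastic line search grow by a factor of the form $\gamma^{b/N}$ per iteration, as a heuristic. For SR2, part (ii) shows that this scaling is exactly the threshold for the optimal rate.

### 5.2 Results on least squares

The slowdown does not require nonconvexity. Let $\mathcal R=0$, $x=(y,v)$ and
$$
f_i(x)=\tfrac12\mu v^2\quad(i<N),\qquad f_N(x)=\tfrac12N\beta y^2+\tfrac12\mu v^2. \tag{14}
$$
Then $f=\frac12\beta y^2+\frac12\mu v^2$, and all the $f_i$ are minimized at the origin. As Lakhmiri et al. recommend, we enlarge the batch in order to maintain Assumption 3.

**Theorem 4.** *Let $\sigma_{\min}<\kappa_m$, $\;k:=\lceil\log_{\gamma_1}(\kappa_m/\sigma_{\min})\rceil$ and $M>2/\eta_1$. Let $\epsilon$ be small enough that*
$$
\beta:=4\epsilon^2/\Delta_0\le\min\big(\mu,\ \kappa_m-\gamma_1^{k-1}\sigma_{\min}\big).
$$
*Run SR2 on (14) from $x_0=(2\epsilon/\beta,\ \epsilon/\mu)$, with batch size $b$ if $\sigma_t+\beta/2\le\kappa_m$ and $N$ otherwise. Then Assumptions 1–3 hold, and*
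$$
\mathbb E[t(\epsilon)]\ge\frac12\max\bigg\{\frac{\sigma_{\min}\Delta_0}{8\epsilon^2}\Big(\frac{1+\bar\theta M}7\Big)^k,\ \ M\Big(\frac{1+\bar\theta M}7\Big)^{k-1}\bigg\}.
$$

*Proof.* The initial gap is $2\epsilon^2/\beta+\epsilon^2/(2\mu)\le\Delta_0$. Here $s_t=-g_t/\sigma_t$ and $\Delta\psi_t=\sigma_t\|s_t\|^2$. We show by induction that $0<\mu v_t\le\beta y_t$, which holds at $t=0$.

For a common or full batch, $0\le\mathcal E_t\le\frac12\mu\|s_t\|^2$, so the step is very successful. It multiplies $v$ by $1-\mu/\sigma_t>0$, and multiplies $y$ by $1$ or by $1-\beta/\sigma_t$. Since $\beta\le\mu$, the invariant is preserved.

For a rare batch, $s_y=-M\beta y_t/\sigma_t$, and
$$
0\le\mathcal E_t=\big((1-1/M)\sigma_t+\tfrac12\beta\big)s_y^2+\tfrac12\mu s_v^2\le\kappa_m\|s_t\|^2.
$$
The invariant gives $|s_v|\le|s_y|/M$. By (3),
$$
1-\rho_t\ge\frac{1-1/M}{1+M^{-2}}\ge1-\frac2M>1-\eta_1,
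$$
so the step is rejected.

Thus Assumption 3 holds, and only full batches change $y$. They occur only when $\ell_t>k-1$. Let $X_t$ indicate a rare batch when the size is $b$, and be an independent Bernoulli variable of mean $1/M$ otherwise. Lemma 4 applies.

After $j$ full batches, $\chi(x_t)\ge\beta y_t\ge2\epsilon(1-j\beta/\sigma_{\min})$. Reaching $\chi\le\epsilon$ therefore takes at least $j^*:=\sigma_{\min}\Delta_0/(8\epsilon^2)$ full batches. Markov's inequality gives $\mathbb P(t(\epsilon)\le T)\le T\pi_k/j^*$.

Moreover, $\ell$ first exceeds $k-1$ just after an iteration with $X_t=1$ and $\ell_t>k-2$. A union bound gives $\mathbb P(t(\epsilon)\le T)\le T\pi_{k-1}/M$. Applying (12) to both estimates proves the result. ∎

By Remark 1, this matches both terms of Theorem 2(i) for convex regularizers, with $H=M$ and $\theta\le1$. The only exception is when some $\gamma_1^j\sigma_{\min}$ lies in $[\kappa_m,\kappa_m/(1-\eta_1)]$. That interval is very short for the reported value $\eta_1=7.5\cdot10^{-4}$.

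In their experiments, Lakhmiri et al. compute $\rho_t$ from the sampled objective. That variant is not covered by their analysis or by Section 4, but it meets the same obstruction.

**Proposition 1.** *Let $k\ge1$ be an integer and $L_0\ge4\gamma_1^{k-1}\sigma_{\min}$. In (14), take $\beta=L_0/M$ and $x_0=(1,1)$, so that every sampled objective with batch size $b$ is convex and $L_0$-smooth. Run SR2 with that batch size, using $f(\cdot,\xi_t)$ in place of $F$ in $\rho_t$. Then the first $t$ with $y_t\ne1$ has expectation at least $\frac M2\big(\frac{1+\bar\theta M}7\big)^k$.*

*Proof.* Every accepted step multiplies $v$ by $1-\mu/\sigma_t$, so $0<v_t\le1$. Common steps have $1-\rho_t=\mu/(2\sigma_t)$ and are very successful. Hence Lemma 4 applies.

While $y_t=1$, a rare step has $|s_v|\le|s_y|$, so
$$
1-\rho_t=\frac{L_0s_y^2+\mu s_v^2}{2\sigma_t\|s_t\|^2}\ge\frac{L_0}{4\sigma_t}.
$$
It is therefore rejected unless $\ell_t>k-1$. The probability that $y$ changes within $T$ iterations is at most $T\pi_k/M$, and (12) applies. ∎

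For fixed $\gamma_3<1$, this is $\Omega(M^{k+1})$ iterations. By comparison, the stochastic gradient method with step size $1/L_0$ sets $y$ to zero after $M$ iterations on average.

## 6 Conclusion

Uniform sampling and accuracy along the step are enough for SR2 to converge, for every lower semi-continuous, prox-bounded regularizer. The variance reduction assumed by Lakhmiri et al. can therefore be dropped, but their $\mathcal O(\epsilon^{-2})$ rate cannot be kept uniformly in the number of batches. With a fixed $\gamma_3<1$, each rejection needed to reach a safe regularization parameter multiplies the worst-case complexity by a factor of order $M$, or of order $\epsilon^{-2}$ under bounded variance. Taking $\gamma_3=\gamma_1^{-1/(24M)}$ removes these factors and requires only the number of batches.

Our bounds count iterations, and the upper bounds rely on exact values of $F$ in the ratio test. We leave open the corresponding upper bounds for inexact function values.
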